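# A short proof of the asymptotic accuracy of Vecchia approximation for Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vecchia approximation makes Gaussian-process (GP) inference affordable by conditioning each of $n$ observations on only $m$ earlier neighbors. Kang, Schäfer, Guinness and Katzfuss (2024) showed that, for boundary-conditioned GPs in $d$ dimensions, it is asymptotically exact when $m$ is of order $\log^d n$. Their proof relies on the theory of exponentially decaying Cholesky factors. We give a short, self-contained proof that does not use this theory. Multiplication by a cutoff function shows that each additional layer of neighbors shrinks the excess prediction variance bound by a fixed factor. Summing over observations bounds the Kullback–Leibler divergence by $n\exp(-cm^{1/d})$. We derive the consequences for prediction and estimation, and we replace a regularity condition that makes the original estimation result vacuous.

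**Keywords:** screening effect; conditional variance; kriging; boundary conditioning; fixed-domain asymptotics

## 1 Introduction

Gaussian processes (GPs) are a standard tool in spatial statistics and machine learning (e.g., Stein, 1999; Rasmussen and Williams, 2006), but their likelihood takes $\mathcal O(n^3)$ operations to evaluate for $n$ observations. Vecchia (1988) proposed to keep only $m$ conditioning variables in each factor of the likelihood, which lowers the cost to $\mathcal O(nm^3)$. The approach works especially well with maximin ordering and nearest-neighbor conditioning (Guinness, 2018). Its success is usually attributed to the screening effect (e.g., Stein, 2002).

Kang et al. (2024) studied the required size of $m$ under fixed-domain asymptotics. Their central result is that, for a class of boundary-conditioned GPs, $m$ of order $\log^d n$ drives the Kullback–Leibler (KL) divergence from the exact model to zero. Their statements on prediction and estimation are deduced from it. The proof is a reduction to Theorem 3.4 of Schäfer et al. (2021a). That theorem rests on the multiresolution analysis of Cholesky factors in Schäfer et al. (2021b), which in turn uses operator-adapted wavelets (Owhadi and Scovel, 2019). The simplest earlier route known to us is that of Chen et al. (2023, Appendices D and E), which also covers derivative observations. It proves spatial decay of conditional expectations, converts this into decay of the entries of the inverse Cholesky factor, and controls the truncation error with eigenvalue bounds for the covariance matrix.

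Here we bypass all three steps. The KL divergence is a sum of log-ratios of conditional variances (e.g., Huan et al., 2023, Equation 2.12), and we bound each ratio directly by a short Hilbert-space contraction. The bound is relative, so the ill-conditioning of the covariance matrix never enters. The only substantial analytic input is the compactness of Sobolev embeddings.

The ingredients have a history. Inequalities for Sobolev functions with many zeros are due to Duchon (1978) and Narcowich et al. (2005). Matveev (1992) and Hangelbroek et al. (2010) combined such inequalities with cutoffs to prove decay of Lagrange functions. Cutoffs play the same role in numerical homogenization (Målqvist and Peterseim, 2014), where Peterseim (2015) singles out their stability on fine-scale functions. Proving localization by a convergent iteration that spreads one layer per step is the method of Kornhuber et al. (2018). Our contribution is to run such an iteration on the conditional variance itself, with one cutoff per step in place of a subspace decomposition.

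Section 2 sets up notation, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Supplementary Material.

## 2 Gaussian processes and their Vecchia approximations

Let $y(\cdot)$ be a centered GP on $\mathcal X\subset\mathbb R^d$ whose law $P_\theta$ depends on $\theta\in\Theta\subset\mathbb R^q$. We observe $y_i=y(x_i)$ at distinct inputs $\mathcal S_n=\{x_1,\dots,x_n\}$. The vector $\mathbf y=(y_1,\dots,y_n)^\top$ has covariance matrix $\mathbf K_n(\theta)$. Its density and the Vecchia approximation are
$$
p_n(\mathbf y;\theta)=\prod_{i=1}^n p_\theta(y_i\mid \mathbf y_{1:i-1}),\qquad
\hat p_{n,m}(\mathbf y;\theta)=\prod_{i=1}^n p_\theta(y_i\mid \mathbf y_{g(i)}), \tag{1}
$$
where $g(i)$ indexes the $\min(m,i-1)$ points of $Z_i=\{x_1,\dots,x_{i-1}\}$ nearest to $x_i$. The approximation is again a centered Gaussian density, with covariance matrix $\hat{\mathbf K}_{n,m}(\theta)$.

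The inputs are in maximin order: for $i\ge2$, the point $x_i$ maximizes $\operatorname{dist}(\cdot,Z_i\cup\Gamma)$ over $\mathcal S_n$. We allow both $\Gamma=\emptyset$, as in Kang et al. (2024), and $\Gamma=\partial\mathcal X$, as in Schäfer et al. (2021a). All ties may be broken arbitrarily.

## 3 Asymptotic accuracy of Vecchia approximation

We first treat the setting of Kang et al. (2024), and then record a by-product for stationary GPs.

### 3.1 GPs with boundary conditioning

We work under the following assumptions.

- **(A1)** Domain: $\mathcal X$ is bounded and open, with boundary $\Lambda$ and complement $\mathcal X^c$.
- **(A2)** Homogeneous inputs: The sets $\mathcal S_n\subset\mathcal X$ increase with $n$, and $\Delta_n\ge c_1f_n$ for some $c_1>0$, where
$$
\Delta_n=\min_{i\ne j}\operatorname{dist}(x_i,\{x_j\}\cup\Lambda),\qquad f_n=\sup_{x\in\mathcal X}\operatorname{dist}(x,\mathcal S_n\cup\Lambda).
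$$
- **(A3)** Spectral density: A centered stationary GP $y_0$ on $\mathbb R^d$ has covariance $K_0$ and spectral density $1/\psi$. Here $\psi(\omega)=\sum_{|\alpha|\le s}a_\alpha\omega^{2\alpha}$ has coefficients depending on $\theta$, the integer $s>d/2$ is fixed, and for some positive constants
$$
c_\psi(1+|\omega|^{2s})\le\psi(\omega)\le C_\psi(1+|\omega|^{2s}).
$$
- **(A4)** Boundary conditioning: The covariance of $y$ is the conditional covariance of $y_0$ given its values on $\mathcal X^c$.

The upper bound in (A3) is automatic, and we write $\kappa=C_\psi/c_\psi$. These assumptions are implied by (A1)–(A4) of Kang et al. (2024), who also require a Lipschitz boundary and $s>d$. They cover Matérn covariances with smoothness $\nu=s-d/2$.

**Proposition 1** (KL accuracy). *Assume (A1)–(A4). There are $c,m_0>0$, depending only on $d,s,\kappa,c_1$, such that for all $n$ and all $m\ge m_0$,*
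$$
\mathrm{KL}\big(p_n(\cdot;\theta)\,\|\,\hat p_{n,m}(\cdot;\theta)\big)\le n\exp(-cm^{1/d}).
$$

For any $b>0$, the divergence is therefore at most $n^{-b}$ once $m\ge m_0$ and $m\ge\{(b+1)/c\}^d\log^dn$. This is Proposition 1 of Kang et al. (2024). As in their proof, the constant in $m=\Omega(\log^dn)$ depends on the polynomial order $b$.

**Proposition 2** (Accuracy of prediction). *Assume (A1), (A3) and (A4). Let $x^*\in\mathcal X\setminus\mathcal S_n$, and let (A2) hold for $\mathcal S_n\cup\{x^*\}$. Put $y^*=y(x^*)$, and let $g^*$ index the $\min(m,n)$ inputs nearest to $x^*$. There are $c,m_0>0$, depending only on $d,s,\kappa,c_1$, such that for $m\ge m_0$,*
$$
\mathbb E_\theta\,\mathrm{KL}\big(p_\theta(y^*\mid\mathbf y_{1:n})\,\|\,p_\theta(y^*\mid\mathbf y_{g^*})\big)\le\exp(-cm^{1/d}). \tag{2}
$$

This contains Proposition 2 of Kang et al. (2024). The predictive divergence depends on the data, and it tends to zero in mean whenever $m\to\infty$, however slowly. If $m\ge C\log^dn$ with $C$ large, the bounds are summable in $n$, so convergence is also almost sure.

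We turn to estimation. Let $\theta_0$ be the true parameter, and let $\hat\theta_n$ and $\hat\theta_{n,m}$ maximize $p_n$ and $\hat p_{n,m}$ over $\Theta$. The property to be transferred is that, under $P_{\theta_0}$,
$$
\hat\theta_n\xrightarrow{p}\theta_0\quad\text{and}\quad\mathbf A_n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N_q(\mathbf 0,\mathbf I) \tag{3}
$$
for nonrandom positive-definite matrices $\mathbf A_n$. To pass from likelihoods to their maximizers, we use a condition on the exact likelihood alone.

- **(S)** Separated maximum: For some $b>0$,
$$
\sup\big\{|\mathbf A_n(\theta-\hat\theta_n)|:\ \log p_n(\mathbf y;\theta)\ge\log p_n(\mathbf y;\hat\theta_n)-n^{-b}\big\}\xrightarrow{p}0 .
$$

Conditions on near-maximizers are customary in M-estimation (van der Vaart, 1998, Chapter 5) and in infill likelihood theory (Castruccio, 2026). For example, let $\theta$ be a variance multiplier, with $\theta_0$ interior to a compact interval $\Theta\subset(0,\infty)$. With probability tending to one, the log-likelihood at $\theta$ lies $\frac n2(t-1-\log t)$ below its maximum, where $t=\hat\theta_n/\theta$. Since $\mathbf A_n\asymp\sqrt n$, (S) holds for every $b>0$.

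**Proposition 3** (Accuracy of likelihood inference). *Assume (A1)–(A4), with $c_\psi$ and $C_\psi$ common to all $\theta\in\Theta$. For every $b>0$ there is $C$ such that, whenever $m\ge C\log^dn$,*
$$
R_n:=\sup_{\theta\in\Theta}\big|\log p_n(\mathbf y;\theta)-\log\hat p_{n,m}(\mathbf y;\theta)\big|=o_p(n^{-b})\quad\text{under }P_{\theta_0}.
$$
*If moreover (3) holds, and (S) holds with this $b$, then (3) holds with $\hat\theta_{n,m}$ in place of $\hat\theta_n$.*

Common constants $c_\psi,C_\psi$ exist whenever $\Theta$ is compact and the $a_\alpha$ are continuous in $\theta$. Proposition 3 of Kang et al. (2024) uses different additional assumptions:

- **(A5)** Compactness: $\Theta$ is compact.
- **(A6)** Smoothness: Both log-likelihoods are almost surely $C^2$ on the interior of $\Theta$.
- **(A7)** Bounded scores: $\mathbb E_{\theta_0}\sup_\theta|\nabla_\theta\log p_n(\mathbf y;\theta)|$ is bounded in $n$, as is a corresponding Vecchia term.
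- **(A8)** Identifiability: Distinct parameters give non-equivalent Gaussian measures.

**Proposition 4** (Estimation under the original assumptions).

*(a) Under (A1)–(A8) and (3), there is a sequence $m=\Omega(\log^dn)$ for which $\hat\theta_{n,m}$ satisfies (3).*

*(b) If $\Theta$ has an interior point, then (A1)–(A8) cannot all hold.*

Part (a) is the original statement. It is immediate, because $\Omega$ imposes only a lower bound on $m$. The intended reading takes $m$ of exact order $\log^dn$, with a parameter space that has an interior on which to differentiate. By part (b), that reading is true as well, but vacuously. This is why Proposition 3 uses (S) instead of (A7).

### 3.2 GPs without boundary conditioning

Kang et al. (2024, Section 3.2) conjectured that prediction away from the boundary stays accurate without (A4). Our argument is local, so it confirms this for covariances satisfying (A3).

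**Proposition 5** (Interior prediction for stationary GPs). *In Proposition 2, drop (A4) and take $y=y_0$. Then (2) still holds, with $c$ and $m_0$ depending also on $\mathcal X$ and $\operatorname{dist}(x^*,\Lambda)$.*

## 4 Discussion

We have derived the accuracy of Vecchia approximation from one inequality between conditional variances, Lemma 2 below. The ordering matters only because the predecessors of each input are separated and space-filling at a common scale. Boundary conditioning matters only because it fills the space outside $\mathcal X$.

The proof has limits. Its constants come from a compactness argument and are not explicit. It needs functions with disjoint supports to be orthogonal, which fails for Matérn covariances with non-integer $\nu+d/2$. It also does not address the joint likelihood without boundary conditioning.

---

# Supplementary material

## S1 Proofs

Normalize the spectral density so that $K_0(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}\psi(\omega)^{-1}d\omega$. Let $H$ be the Sobolev space $H^s(\mathbb R^d)$, whose elements are continuous, with the inner product
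$$
\langle u,w\rangle=(2\pi)^{-d}\int\psi\,\hat u\,\overline{\hat w}\,d\omega=\sum_{|\alpha|\le s}a_\alpha\int D^\alpha u\,D^\alpha w\,dx .
$$
By the first expression, the norm $\|\cdot\|$ is equivalent to $\|\cdot\|_{H^s}$, with a ratio of constants depending only on $d,s,\kappa$. By the second, functions with disjoint supports are orthogonal. By Fourier inversion, $\phi_x=K_0(\cdot,x)\in H$ satisfies $\langle\phi_x,w\rangle=w(x)$.

For $A\subset\mathbb R^d$, the space $V(A)=\{w\in H:w|_A=0\}$ is the orthogonal complement of $\{\phi_a:a\in A\}$. The map $y_0(x)\mapsto\phi_x$ preserves inner products, and Gaussian conditioning is orthogonal projection. Writing $\Pi_V$ for the projection onto $V$, we therefore have
$$
v(x\mid A):=\operatorname{var}\big(y_0(x)\mid y_0(a),\,a\in A\big)=\|\Pi_{V(A)}\phi_x\|^2. \tag{S1}
$$
This is positive for $x\notin\bar A$, because $V(A)$ then contains a bump function at $x$. Under (A4), the variance of $y(x)$ given the values $\mathbf y_Z$ on a finite set $Z$ is $v(x\mid Z\cup\mathcal X^c)$.

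We call $A$ *$r$-dense in $D$* if every point of $D$ is within distance $r$ of some point of $A$. Given $x\in\mathbb R^d$ and $h>0$, put $Q_j=x+[-jh,jh]^d$ for $j=0,1,\dots$.

**Lemma 1.** *There are $L\ge1$ and $M>1$, depending only on $d,s,\kappa$, with the following property. For all $x,h,j$ there is a smooth $\chi$, equal to $1$ near $Q_j$ and supported in $Q_{j+1}$, such that*
$$
\|\chi w\|\le M\|w\|
$$
*whenever $w\in H$ vanishes on $A\cap Q_{j+1}$ for a set $A$ that is $h/L$-dense in $Q_{j+1}$.*

*Proof.* Let $U=[0,1]^d$. We claim that there is an $L$ such that
$$
\|w\|_{H^s(U)}^2\le L^2\sum_{|\alpha|=s}\|D^\alpha w\|_{L^2(U)}^2 \tag{S2}
$$
whenever $w$ vanishes on $A\cap U$ and $A$ is $1/L$-dense in $U$. Otherwise there are counterexamples $w_L$, $L=1,2,\dots$, of unit norm in $H^s(U)$. Since $s>d/2$, this space embeds compactly in $H^{s-1}(U)$ and in $C(U)$ (Adams and Fournier, 2003, Theorem 6.3), so a subsequence converges in both. The derivatives of order $s$ tend to zero in $L^2$, so the subsequence converges in $H^s(U)$ to a limit of unit norm. But every interior point of $U$ is a limit of zeros of the $w_L$, and uniform convergence forces the limit to vanish. This contradiction proves the claim.

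Tile $Q_{j+1}$ by cubes of side $h$, rescale (S2) to each, and sum. This gives
$$
\|D^\beta w\|_{L^2(Q_{j+1})}\le Lh^{s-|\beta|}\|w\|_{H^s},\qquad|\beta|\le s. \tag{S3}
$$
Fix a smooth $\eta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Set $\chi(z)=\prod_{r=1}^d\eta(|(z-x)_r|/h-j)$. Then $|D^\alpha\chi|\le Ch^{-|\alpha|}$ for $|\alpha|\le s$, and the Leibniz rule yields
$$
\|D^\alpha(\chi w)\|_{L^2}\le C'\sum_{\beta\le\alpha}h^{|\beta|-|\alpha|}\|D^\beta w\|_{L^2(Q_{j+1})},
$$
with $C,C'$ depending only on $d,s$. Each summand is at most $L\|w\|_{H^s}$, by (S3) if $h\le1$ and trivially if $h>1$. Equivalence of norms completes the proof. ∎

**Lemma 2.** *Let $\gamma=1-M^{-2}$. If $A$ is $h/L$-dense in $Q_k$ and $B\supset A\cap Q_k$, then*
$$
v(x\mid A)\ge(1-\gamma^k)\,v(x\mid B).
$$

*Proof.* Let $u=\Pi_{V(B)}\phi_x$. Let $V_j$ be the closed subspace of functions in $V(B)$ supported in $Q_j$, and let $u_j=\Pi_{V_j}u$. Since $Q_0=\{x\}$, we have $u_0=0$.

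Fix $j<k$, put $w=u-u_j\in V(B)$, and take $\chi$ from Lemma 1, so that $\|\chi w\|\le M\|w\|$. The function $(1-\chi)w$ lies in $V(B)$ and vanishes near $Q_j$. It is orthogonal to $u$, because its inner product with $u$ is its value at $x$. It is orthogonal to $u_j$, because their supports are disjoint. Hence it is orthogonal to $w$, that is,
$$
\langle w,\chi w\rangle=\|w\|^2 .
$$
Since $u_j+M^{-2}\chi w\in V_{j+1}$, it follows that
$$
\|u-u_{j+1}\|^2\le\|w-M^{-2}\chi w\|^2\le(1-2M^{-2}+M^{-2})\|w\|^2=\gamma\|u-u_j\|^2 .
$$
Thus $\|u-u_k\|^2\le\gamma^k\|u\|^2$. Finally, $u_k=\Pi_{V_k}\phi_x$ and $V_k\subset V(A)$, so (S1) gives
$$
v(x\mid A)\ge\|u_k\|^2=\|u\|^2-\|u-u_k\|^2\ge(1-\gamma^k)\,v(x\mid B).\qquad∎
$$

**Lemma 3.** *Assume (A1), (A3) and (A4). Let $Z\subset\mathcal X$ have pairwise distances at least $\ell>0$, and let $Z\cup\mathcal X^c$ be $\tau\ell$-dense in $\mathbb R^d$. Let $x\in\mathcal X\setminus Z$, and let $G$ consist of the $\min(m,|Z|)$ points of $Z$ nearest to $x$. There are $c,m_0>0$, depending only on $d,s,\kappa,\tau$, such that for $m\ge m_0$,*
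$$
\mathbb E\,\mathrm{KL}\big(p(y(x)\mid\mathbf y_Z)\,\|\,p(y(x)\mid\mathbf y_G)\big)\le\exp(-cm^{1/d}).
$$

*Proof.* Put $h=L\tau\ell$, $N=1+2\sqrt d\,L\tau$ and $k=\lfloor m^{1/d}/N\rfloor$. Take $m_0\ge N^d$, so that $k\ge1$. The cube $Q_k$ lies in the closed ball of radius $\sqrt d\,kh$ about $x$. Open balls of radius $\ell/2$ about the points of $Z$ are disjoint. Comparing volumes, the closed ball contains at most $(1+2\sqrt d\,kh/\ell)^d\le(Nk)^d\le m$ points of $Z$, and so all of these belong to $G$. Lemma 2 therefore applies with $A=Z\cup\mathcal X^c$ and $B=G\cup\mathcal X^c$.

A Gaussian conditional log-density with conditional variance $v$ has expectation $-\frac12\log(2\pi ev)$. Hence the expected divergence equals
$$
\frac12\log\frac{v(x\mid B)}{v(x\mid A)}\le-\frac12\log(1-\gamma^k)\le\frac{\gamma^k}{2(1-\gamma)} .
$$
The claim follows with $c=\log(1/\gamma)/(2N)$ and $m_0$ large enough. ∎

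*Proof of Proposition 1.* For $i\ge2$, let $\ell_i=\operatorname{dist}(x_i,Z_i\cup\Gamma)$. In a maximin ordering the $\ell_i$ are nonincreasing, so the points of $Z_i$ are at least $\ell_i$ apart. Every point of $\mathcal S_n$ is within $\ell_i$ of $Z_i\cup\Lambda$, by the choice of $x_i$. Every point of $\mathcal X$ is within $f_n\le\Delta_n/c_1\le\ell_i/c_1$ of $\mathcal S_n\cup\Lambda$. Thus Lemma 3 applies to $x_i$ and $Z_i$, with $\ell=\ell_i$ and $\tau=1+1/c_1$. By (1),
$$
\mathrm{KL}(p_n\|\hat p_{n,m})=\sum_{i=2}^n\mathbb E_\theta\,\mathrm{KL}\big(p_\theta(y_i\mid\mathbf y_{1:i-1})\,\|\,p_\theta(y_i\mid\mathbf y_{g(i)})\big)\le n\exp(-cm^{1/d}).\qquad∎
$$

*Proof of Proposition 2.* Let $\ell$ and $f\le\ell/c_1$ be the two distances in (A2) for $\mathcal S_n\cup\{x^*\}$. Given $z\in\mathbb R^d$, choose $z'$ with $|z'-z|=2f$ and $|z'-x^*|\ge2f$. Some point of $\mathcal S_n\cup\{x^*\}\cup\mathcal X^c$ is within $f$ of $z'$, and it cannot be $x^*$. Hence $\mathcal S_n\cup\mathcal X^c$ is $3f$-dense in $\mathbb R^d$. Apply Lemma 3 with $Z=\mathcal S_n$ and $\tau=3/c_1$. ∎

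*Proof of Proposition 3.* The spectral densities for any two parameters are within a factor $\kappa$ of each other. The same is then true of the variances of any linear combination of values of $y_0$. Taking the infimum over the coefficients of the values on $\mathcal X^c$ gives
$$
\mathbf K_n(\theta)\preceq\kappa\,\mathbf K_n(\theta')\qquad\text{for all }\theta,\theta'. \tag{S4}
$$
In particular, $\mathbf y^\top\mathbf K_n(\theta)^{-1}\mathbf y\le\kappa W$ for all $\theta$, where $W=\mathbf y^\top\mathbf K_n(\theta_0)^{-1}\mathbf y\sim\chi^2_n$.

Let $\varepsilon=n\exp(-cm^{1/d})$, which is at most $1/8$ for large $C$ and $n$. Fix $\theta$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbf K_n^{1/2}\hat{\mathbf K}_{n,m}^{-1}\mathbf K_n^{1/2}$. Since $\log\lambda\le2(\sqrt\lambda-1)$, Proposition 1 gives
$$
\sum_i(\sqrt{\lambda_i}-1)^2\le\sum_i(\lambda_i-1-\log\lambda_i)=2\,\mathrm{KL}(p_n\|\hat p_{n,m})\le2\varepsilon .
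$$
So $|\lambda_i-1|$ and $|\log\lambda_i|$ are at most $6\sqrt\varepsilon$, and
$$
|\log p_n-\log\hat p_{n,m}|=\frac12\Big|\mathbf y^\top(\hat{\mathbf K}_{n,m}^{-1}-\mathbf K_n^{-1})\mathbf y-\sum_i\log\lambda_i\Big|\le3\sqrt\varepsilon\,(\kappa W+n).
$$
The right side does not depend on $\theta$. Its mean is $3(\kappa+1)n\sqrt\varepsilon$, which is $o(n^{-b})$ if $cC^{1/d}>2b+3$. This proves the first assertion.

Since $\hat\theta_{n,m}$ maximizes $\hat p_{n,m}$, we have $\log p_n(\mathbf y;\hat\theta_{n,m})\ge\log p_n(\mathbf y;\hat\theta_n)-2R_n$. By (S), $\mathbf A_n(\hat\theta_{n,m}-\hat\theta_n)\to0$ in probability, and Slutsky's theorem gives asymptotic normality.

For any nonrandom unit vectors $e_n$, (3) implies that $e_n^\top\mathbf A_n(\hat\theta_n-\theta_0)$ tends to $\mathcal N(0,1)$ in distribution. Since $\hat\theta_n$ is consistent, this forces $|\mathbf A_n^\top e_n|\to\infty$. Hence $\mathbf A_n^{-1}\to\mathbf 0$, and $\hat\theta_{n,m}$ is consistent too. ∎

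*Proof of Proposition 4.* For (a), take $m=n-1$, so that $\hat p_{n,m}=p_n$.

For (b), pick $\theta_1\ne\theta_2$ in an open ball contained in $\Theta$. Let $T_n=\log p_n(\mathbf y;\theta_1)-\log p_n(\mathbf y;\theta_2)$. By (A6) and (A7), $\mathbb E_{\theta_0}|T_n|$ is bounded. The $L^1$ and $L^2$ norms of quadratic polynomials in Gaussian variables are equivalent, with universal constants (Janson, 1997, Chapter 5). So $\operatorname{var}_{\theta_0}T_n$ is bounded.

Put $\mathbf B=\mathbf K_n(\theta_2)^{-1}-\mathbf K_n(\theta_1)^{-1}$, and choose $\kappa$ so that (S4) holds among $\theta_0,\theta_1,\theta_2$. The sum of the two KL divergences between $p_n(\cdot;\theta_1)$ and $p_n(\cdot;\theta_2)$ is
$$
\tfrac12\operatorname{tr}\{\mathbf B\mathbf K_n(\theta_1)\mathbf B\mathbf K_n(\theta_2)\}\le\tfrac12\kappa^2\operatorname{tr}\{(\mathbf B\mathbf K_n(\theta_0))^2\}=\kappa^2\operatorname{var}_{\theta_0}T_n .
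$$
Two mean-square continuous GPs have equivalent laws if this sum stays bounded along increasing finite sets with dense union (Stein, 1999, Section 4.2). The union of the $\mathcal S_n$ is dense in $\mathcal X$, because $f_n\le\Delta_n/c_1\to0$. So $P_{\theta_1}$ and $P_{\theta_2}$ are equivalent, contradicting (A8). ∎

*Proof of Proposition 5.* We may assume $m<n$, since otherwise the divergence is zero. Let $r=\operatorname{dist}(x^*,\Lambda)$, and take $\ell$ and $\tau$ as in the proof of Proposition 2. Open balls of radius $\ell/2$ about the inputs are disjoint subsets of $\mathcal X$, so $\ell\le Cn^{-1/d}\le Cm^{-1/d}$.

Repeat the proof of Lemma 3 with $k=\lfloor\delta m^{1/d}\rfloor$, where the constant $\delta\in(0,1/N]$ is small enough that $\sqrt d\,kh\le r/2$. For large $m$ we have $\tau\ell<r/2$. Then no point of $Q_k$ is within $\tau\ell$ of $\mathcal X^c$, so $\mathcal S_n$ alone is $\tau\ell$-dense in $Q_k$. Lemma 2 now applies with $A=\mathcal S_n$ and $B=G$. It bounds the expected divergence by $\gamma^k/\{2(1-\gamma)\}$, which gives (2). ∎
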